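# The Polynomial-Time Regret of Assortment Selection and Pricing with Noisy Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic assortment selection and pricing under the censored multinomial logit (C-MNL) model when the buyer's price thresholds carry noise of size at most $c$. The regret bound of Kim and Oh (2025) for this setting contains a term $cT$. We show that efficient policies can improve this term only by a subpolynomial factor. Under the randomized exponential time hypothesis, every polynomial-time policy has regret at least $cT\exp(-O(\sqrt{\log T}))$, even when the noise is i.i.d., the features are one-dimensional, and the whole model is known. For constant $c$ this is nearly tight: we give a polynomial-time policy with leading regret term $T\exp(-\sqrt{\log T/\log\log T})$ that knows neither the parameters nor the noise law. Our reduction also rules out a fully polynomial-time approximation scheme (FPTAS) for the click-based MNL model.

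## 1 Introduction

Online buyers often discard the products they find too expensive and compare only the rest. The C-MNL model of Kim and Oh (2025) describes this behavior. A product stays in consideration if its price is at most the buyer's valuation, and the buyer makes an MNL choice among the products that stay.

A real buyer's threshold is rarely an exact function of the product's features. Kim and Oh therefore also perturb each threshold by zero-mean noise in $[-c,c]$. Their efficient algorithm lowers all prices by an extra $c$, and they state the regret bound $\tilde O(d^{3/2}\sqrt{T/\kappa}+cT)$. Here $d$ is the feature dimension and $\kappa$ is a curvature parameter. The bound is of order $\sqrt T$ only for $c=\tilde O(T^{-1/2})$, and it is linear at any fixed noise level.

One might expect a better pricing rule to remove the term $cT$. We show that the obstacle is computational. With noisy thresholds, revenue depends on all moments of the offered preference weights. At accuracy $\epsilon$, about $\log(1/\epsilon)$ moments matter, each to about $\log(1/\epsilon)$ bits. We encode a satisfiability instance with $\Omega(\log^2(1/\epsilon))$ variables in those bits. Conversely, tracking slightly more bits is enough to plan.

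**Summary of Our Contributions.** The lower bounds assume the randomized exponential time hypothesis.

- Every polynomial-time policy has regret at least $cT\exp(-O(\sqrt{\log T}))$ (Theorem 1). Thus the exponent in the condition $c=O(T^{-1/2})$ cannot be relaxed for efficient policies.
- We give a nearly matching policy for an unknown i.i.d. noise law (Theorem 2). For constant $c$, the best polynomial-time regret is $T\exp(-(\log T)^{1/2+o(1)})$. Quasi-polynomial time already allows $\tilde O(T^{7/8})$.
- The offline problem takes time $\exp(\tilde\Theta(\log^2(1/\epsilon)))$, up to a polynomial in the input size. The same lower bound holds for unconstrained click-based MNL assortment optimization (Theorem 3).

## 2 Related Work

**Dynamic Pricing and Learning.** Without censoring, contextual assortment selection and pricing under MNL has $\sqrt T$ regret; see Zhang et al. (2026) and the references there. For a single product with an unknown noise law, polynomial savings over linear regret are known (Xu and Wang, 2022; 2026). Our lower bound comes from having both substitution and noisy thresholds.

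We quote the bound of Kim and Oh (2025) as stated and do not use it. Their Lemma 1 relies on $\|[x;0]\|_{H^{-1}}\le\|x\|_{H_v^{-1}}$ for the leading block $H_v$ of $H$, whereas the Schur complement gives the reverse inequality. Our lower bound applies to every efficient policy, including any repaired version of theirs.

**Random Consideration Sets.** At fixed prices, noisy C-MNL is an instance of the click-based MNL model of Aouad et al. (2025). They prove NP-hardness and give a polynomial-time approximation scheme. El Housni and Hennebelle (2026) obtain a $1/2$ guarantee against a stronger benchmark. NP-hardness alone gives no useful regret bound, because the hard gap may be exponentially small. We know of no earlier result excluding an FPTAS.

**Moment Problems.** Polynomial reconstruction and moment subset sum are NP-hard (Goldreich et al., 2000; Gandikota et al., 2016). Our application needs a reduction whose numbers have only $O(\sqrt n)$ bits for $n$ Boolean variables. Grouping a sparse instance into blocks follows harmonious coloring (McDiarmid and Luo, 1991) and Cygan et al. (2017).

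The scale $(1/\epsilon)^{\log(1/\epsilon)}$ is known as a cover size for sums of Bernoulli variables (Diakonikolas et al., 2016). Our planner combines moment matching (Daskalakis and Papadimitriou, 2015) with state trimming (Ibarra and Kim, 1975). Our exploration follows the "knows what it knows" approach of Li et al. (2008).

## 3 Problem Statement

There are $N$ arms. At time $t\in[T]$ the agent sees features $x_{i,t},w_{i,t}\in\mathbb R^d$. It offers a set $S_t$ of at most $K\le N$ arms at prices $p_{i,t}\ge0$. Arm $i$ has valuation $v_{i,t}=x_{i,t}^\top\theta_v\ge0$ and price sensitivity $\alpha_{i,t}=w_{i,t}^\top\theta_\alpha\ge0$. As in Kim and Oh (2025), all feature and parameter vectors have Euclidean norm at most one.

**Definition 1 (Noisy C-MNL).** Let $\zeta_{i,t}\in[-c,c]$ be i.i.d. with mean zero, where $0<c\le1$. For an offer $(S,p)$, put
$$X_i=\mathbb 1\{p_i\le(v_{i,t}+\zeta_{i,t})^+\},\qquad a_i=\exp(v_{i,t}-\alpha_{i,t}p_i).$$
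Arm $i$ is *active* if $X_i=1$. The buyer purchases $i\in S$ with probability $X_ia_i/(1+\sum_{j\in S}X_ja_j)$. Only the purchase is observed.

Expected revenue and regret are
$$R_t(S,p)=\mathbb E\,\frac{\sum_{i\in S}X_ia_ip_i}{1+\sum_{i\in S}X_ia_i},\qquad R^\pi(T)=\sum_{t\le T}\mathbb E\Big[\sup_{|S|\le K,\,p}R_t(S,p)-R_t(S_t,p_t)\Big].$$
The oracle knows the model but not the realized noise. An offer is *$\epsilon$-optimal* if its revenue is within $\epsilon$ of the supremum. We write $G(\delta)=\mathbb P(\zeta\ge\delta)$.

Features are rationals with $O(\log T)$ bits. A policy is *polynomial-time* if it is a randomized algorithm with total running time polynomial in $N,d,T$.

**Assumption 1 (Randomized exponential time hypothesis).** For some $\delta_0>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta_0n})$.

Call a CNF formula *sparse of size $n$* if it has at most $n$ variables, at most $n$ clauses, and a variable–clause incidence graph of maximum degree three. By sparsification (Impagliazzo et al., 2001) and occurrence reduction (Tovey, 1984), Assumption 1 extends to sparse formulas with a smaller $\delta_0$.

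## 4 Algorithms and Regret Analyses

### 4.1 Regret Lower Bound for Polynomial-Time Algorithms

Let $c=c(T)\in[1/T,1]$ be any sequence of $O(\log T)$-bit rationals computable in time $O(T)$. Appendix A.1 defines one fixed zero-mean random variable $\xi\in[-1,1]$.

**Theorem 1.** *Suppose Assumption 1 holds and the noise has the law of $c\xi/100$. For every polynomial-time policy $\pi$ there is a constant $C_\pi$ such that, for infinitely many $T$, some instance has*
$$R^\pi(T)\ge cT\exp\big(-C_\pi\sqrt{\log T}\big).$$
*The instance has $d=1$, $\theta_v=\theta_\alpha=1$, time-invariant features, and $K,\log N\le C_\pi\sqrt{\log T}$. The policy may know the parameters and the noise law.*

*Proof sketch.* Appendix A.1 contains the complete proof, which has three steps.

First, we turn a sparse formula into the problem of finding a low-degree polynomial whose values at $M+1=O(\sqrt n)$ points lie in given lists of integers. The congruence $f(x+p)\equiv f(x)\pmod p$ carries $\Theta(\log M)$ bits between two points at a large prime distance $p$. Almost every even number is a sum of two primes, so almost any two points of equal parity can be joined in two such hops. This gives room for $\Theta(M^2)$ bits.

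Second, we express the degree condition as approximate equality of moments, at precision $2^{-O(M)}$.

Third, we build arms that are rarely active at their best prices. The second-order term of their revenue measures the moment mismatch. Hence an offer that is $c2^{-O(\sqrt n)}$-optimal reveals a satisfying assignment. Taking $n=\Theta(\log T)$ gives the theorem. ∎

On these instances $N$, $K$ and $1/\kappa$ are all $T^{o(1)}$. For $c=\Theta(T^{-\beta})$ with $0\le\beta<1/2$, the lower bound is $T^{1-\beta-o(1)}$. This is the exponent in the bound of Kim and Oh.

### 4.2 Probing with Moment-Based Planning: `PMP`

Our policy probes until it knows the current round's model to accuracy about $\epsilon$, and then plans. The noise law may have atoms, so it uses a randomly shifted grid of offsets between price and valuation.

The main statistical difficulty is to separate price sensitivity from the unknown activation probability. Toss a fair coin. On heads, offer arm $i$ alone. On tails, add another arm $i'$ at price zero, where it is always active. Given that $i$ is purchased, the probability of heads is
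$$\frac{1+a+a'}{2+2a+a'},\qquad a=e^{v_i-\alpha_ip_i},\quad a'=e^{v_{i'}}.\tag{1}$$
The activation probability has cancelled.

Let $C$ be a large constant and $\Lambda=d\log T$. Let $\tau$ be the largest number at most $\epsilon^3/(CK\sqrt\Lambda)$ for which $\epsilon/\tau$ is an integer. Set $n_1=\lceil CK\epsilon^{-1}\log T\rceil$ and $n_2=\lceil CK^2\epsilon^{-2}\log T\rceil$.

**Algorithm 1 (`PMP`).** Draw $U$ uniformly from $\tau\mathbb Z\cap[0,\epsilon)$. Set $\mathcal D=(U+\epsilon\mathbb Z)\cap[-1,1]$ and $V_v=V_\alpha=I_d$.

In each round, estimate $\theta_v$ and $\theta_\alpha$ by Lemma 7. For $\theta_v$, use the records of Step 1 and the logistic link $\phi(u)=e^u/(1+e^u)$. For $\theta_\alpha$, use the records of Step 2 and the link (1), viewed as a function of $\alpha_i$, with the valuation estimates from the time of the record.

Clip the resulting $\hat v_i,\hat\alpha_i$ to $[0,1]$, and round them down to $\tilde v_i,\tilde\alpha_i\in\epsilon\mathbb Z$. A pair $(i,\delta)$ is *available* if $\delta\in\mathcal D$ and $\tilde v_i+\delta\ge\epsilon$. Its posted price is $\hat v_i+\delta$. Execute the first step that applies.

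1. If some arm has $\|x_{i,t}\|_{V_v^{-1}}>\tau/(C\sqrt\Lambda)$, offer it alone at price zero. Record the outcome and add $x_{i,t}x_{i,t}^\top$ to $V_v$.
2. If some available $(i,\delta)$ has $\|w_{i,t}\|_{V_\alpha^{-1}}>\tau$, run the coin experiment on it. If $i$ is purchased, record the coin and add $w_{i,t}w_{i,t}^\top$ to $V_\alpha$. Delete $\delta$ from $\mathcal D$ once $n_1$ consecutive experiments at $\delta$ have failed to sell the probed arm.
3. If some available $(i,\delta)$ has fewer than $n_2$ samples at $\delta$, offer it alone. Store the sample $\mathbb 1\{\text{purchase}\}/\phi(\hat v_i-\hat\alpha_ip_i)$. Let $\hat G(\delta)$ be the sample mean, clipped to $[0,1]$.
4. Otherwise give arm $i$ the type $(\tilde v_i,\tilde\alpha_i)$. Each available $(i,\delta)$ is an option with activation probability $\hat G(\delta)$, price $\tilde v_i+\delta$, and weight $\exp(\tilde v_i-\tilde\alpha_i(\tilde v_i+\delta))$ rounded to $\epsilon\mathbb Z$. Offer the pairs chosen by the planner of Lemma 5 at their posted prices.

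### 4.3 Regret Analysis of Algorithm 1 (`PMP`)

**Theorem 2.** *Let $K\ge2$, and let $1/\epsilon\in[100,T]$ be an integer. For every noise law and feature sequence, Algorithm 1 has*
$$R^\pi(T)=O\big(\epsilon T+(dK\log T)^3\epsilon^{-7}\big)$$
*and runs in time $\mathrm{poly}(N,d,T)\exp(O(\log^2(1/\epsilon)\log\log(1/\epsilon)))$. In particular, polynomial time suffices for*
$$R^\pi(T)=O\Big(T\exp\big(-\sqrt{\log T/\log\log T}\big)\Big)+(dK)^3T^{o(1)}.$$

*Proof sketch.* Appendix A.2 contains the complete proof. Elliptical potential bounds limit the number of probes. For planning, a partial offer interacts with the remaining arms only through its active weight and its price-weighted active weight. The active weight is concentrated on $O(\log\log(1/\epsilon))$ dyadic intervals. On each interval it suffices to keep $O(\log(1/\epsilon))$ moments, each to $O(\log(1/\epsilon))$ bits. ∎

For constant $c$ and $dK\le T^{1/4}$, Theorems 1 and 2 differ only by a factor $O(\sqrt{\log\log T})$ inside the exponential. Taking $\epsilon\approx T^{-1/8}$ instead gives regret $\tilde O((dK)^3T^{7/8})$ in quasi-polynomial time. So the restriction on running time in Theorem 1 is essential.

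## 5 Offline Optimization

In the click-based MNL model, each arm has a given price, weight and independent activation probability. The task is to choose a revenue-maximizing set of any size.

**Theorem 3.** *Let $I$ be the input length.*

*(a) In a known noisy C-MNL model with $G$ computable in polynomial time, an $\epsilon$-optimal offer can be found in time $\mathrm{poly}(I)(1/\epsilon)^{O(\log(1/\epsilon)\log\log(1/\epsilon))}$. Under Assumption 1, time $\mathrm{poly}(I)(1/\epsilon)^{o(\log(1/\epsilon))}$ is impossible.*

*(b) Under Assumption 1, no algorithm finds a $(1-\epsilon)$-approximate assortment for the click-based MNL model in time $\mathrm{poly}(I)(1/\epsilon)^{o(\log(1/\epsilon))}$. In particular, there is no FPTAS.*

The proof is in Appendix A.3.

## 6 Conclusion

Under Assumption 1, efficient policies can reduce the term $cT$ by at most a factor $\exp(O(\sqrt{\log T}))$. For constant $c$, almost this much is attainable. We have not closed the $\sqrt{\log\log T}$ gap, and our upper bound does not scale with $c$. Our hard noise law is fixed but specially constructed, so the complexity for particular laws such as the uniform one remains open.

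## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Aouad, J. Feldman, D. Segev, D. J. Zhang. The click-based MNL model: A framework for modeling click data in assortment optimization. *Management Science*, 2025.
- M. Cygan, F. Fomin, A. Golovnev, A. Kulikov, I. Mihajlin, J. Pachocki, A. Socała. Tight lower bounds on graph embedding problems. *JACM*, 2017.
- C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 2015.
- I. Diakonikolas, D. Kane, A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. COLT, 2016.
- O. El Housni, U. Hennebelle. A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389, 2026.
- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: The generalized linear case. NeurIPS, 2010.
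- V. Gandikota, B. Ghazi, E. Grigorescu. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. arXiv:1611.03069, 2016.
- O. Goldreich, R. Rubinfeld, M. Sudan. Learning polynomials with queries: The highly noisy case. *SIAM J. Discrete Math.*, 2000.
- O. Ibarra, C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *JACM*, 1975.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- J. Kim, M. Oh. Dynamic assortment selection and pricing with censored preference feedback. ICLR, 2025. arXiv:2504.02324.
- L. Li, M. Littman, T. Walsh. Knows what it knows: A framework for self-aware learning. ICML, 2008.
- C. McDiarmid, X. Luo. Upper bounds for harmonious colorings. *J. Graph Theory*, 1991.
- H. Montgomery, R. Vaughan. The large sieve. *Mathematika*, 1973.
- C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Math.*, 1984.
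- R. Vaughan. *The Hardy–Littlewood Method*, 2nd ed. Cambridge University Press, 1997.
- J. Xu, Y.-X. Wang. Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. arXiv:2201.11341, 2022.
- J. Xu, Y.-X. Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609, 2026.
- Y. Zhang, Y. Han, H. Shan, J. Blanchet, Z. Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008, 2026.

## A Appendix

### A.1 Proof of Theorem 1

Fix a sparse formula of sufficiently large size $n$. Put $s=\lceil\sqrt n\rceil$, $m=20s$ and $M=Jm$, where $J\ge8$ is a large absolute integer constant.

#### Step 1: From formulas to polynomials

In this step $p,p'$ denote primes.

**Lemma 1.** *A randomized algorithm running in time $2^{O(M)}$ reports failure with probability at most $0.1$. Otherwise it outputs lists $\mathcal L_0,\dots,\mathcal L_M\subseteq\{0,\dots,8^M\}$ with the following properties.*

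*(a) If the formula is satisfiable, some real polynomial $f$ of degree less than $2m$ has $f(x)\in\mathcal L_x$ for all $x=0,\dots,M$.*

*(b) If some real polynomial of degree less than $3m$ has this property, the formula is satisfiable.*

*Proof.* The *left sites* are $0,2,\dots,2m-2$. The *right sites* are $M-2m+2,M-2m+4,\dots,M$. The difference between a right and a left site is an even number in $[M-4m,M]$.

*Good differences.* Call such a number *good* if it has at least $M/(8\log^2M)$ ordered representations $p+p'$ with $p,p'>3m$.

By Lemma 8(i), all but $o(M)$ of these numbers have twice that many representations by unrestricted primes. By Lemma 8(ii), an interval of length $4m$ contains at most $\Pi=O(m/\log m)$ primes. So at most $2\Pi^2$ representations in total use a prime at most $3m$. The number of bad differences is therefore at most
$$o(M)+16\Pi^2\log^2M/M=o(M)+O(m/J).$$
This is at most $m/10$ when first $J$ and then $n$ are large.

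*Placement.* Place variables on left sites and clauses on right sites, one vertex at a time. For each vertex avoid:

- sites that already hold $s$ vertices, of which there are at most $s$;
- sites of placed vertices at distance two, of which there are at most $6$;
- for each placed neighbor, the at most $3s$ sites already joined by an edge to that neighbor's site;
- for each placed neighbor, the at most $m/10$ sites at a bad difference from it.

At most $16s+6<m$ sites are excluded, so the placement succeeds. Every incidence edge has a good difference, and distinct edges join distinct pairs of sites.

*Routing.* For each edge, with left site $x$ and right site $x'$, independently choose a uniform representation $x'-x=p+p'$ with $p,p'>3m$. Call $x+p$ its *relay*. A *channel* is a prime together with a residue class modulo that prime. The edge's first hop uses channel $(p,x\bmod p)$, and its second hop uses $(p',x'\bmod p')$.

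The class of a channel contains at most one left site $x$. An edge from $x$ to $x'$ can make its first hop in this channel only if $x'-x-p$ is prime. This leaves at most $\Pi$ edges. The number of first hops in the channel is thus a sum of independent indicators with mean
$$\mu\le 8\Pi\log^2M/M=O(J^{-1}\log m).$$
Let $b=\lfloor\frac12\log_2m\rfloor$. For large $J$, the sum reaches $b$ with probability at most $(e\mu/b)^b\le m^{-3}$. The same holds for second hops.

There are at most $M^2$ channels. So with probability $1-o(1)$ each carries at most $2b$ hops, and we report failure otherwise. Give the hops in each channel distinct positions in $\{0,\dots,2b-1\}$. For a hop with prime $p$, its *bit in an integer $y$* is the binary digit of $y\bmod p$ at that position.

*Lists.* Let $\mathcal L_x$ consist of all $y\in\{0,\dots,8^M\}$ such that:

- for each variable at $x$, the first hops of its edges have equal bits in $y$;
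- for each edge with relay $x$, its two hops have equal bits in $y$;
- for each clause at $x$, the bits in $y$ of the second hops of its edges, read as variable values, satisfy the clause.

For (b), a polynomial of degree less than $3m$ with integer values at $0,\dots,M$ is an integer combination of $\binom xj$ for $j<3m$. For $p>3m$, the residue $f(x)\bmod p$ therefore depends only on $x\bmod p$. Each hop has the same bit at both of its ends. The three list conditions now give a satisfying assignment.

For (a), write the values of a satisfying assignment into the positions of the hops. This prescribes a residue below $2^{2b}\le m<p$ for each used channel. For each prime at most $2m$ classes are used, since each contains a left or right site.

Interpolate these residues over $\mathbb F_p$ in the basis $\binom xj$, $j<2m$. Combine the coefficients by the Chinese remainder theorem. By Lemma 8(iii), we obtain $f(x)=\sum_{j<2m}f_j\binom xj$ with integers $0\le f_j<4^M$. Hence $0\le f(x)\le8^M$ and $f(x)\in\mathcal L_x$ for all $x$. ∎

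If a list is empty, the formula is unsatisfiable. We assume from now on that none is.

#### Step 2: From polynomials to moments

A *candidate* is a pair $i=(x,y)$ with $y\in\mathcal L_x$. A *certificate* is a set of candidates of the form $\{(x,f(x)):0\le x\le M\}$ with $\deg f<3m$. Certificates can be recognized in polynomial time, and they exist only for satisfiable formulas.

Let $h\le1/200$ be a small positive rational constant, fixed below. Put $\eta=h^M$ and $\omega_x=(-1)^x\binom Mx$. For a candidate $i=(x,y)$, define
$$z_i=x/M+\eta\,\omega_xy,\qquad t_i=hz_i,\qquad t_x^*=hx/M.$$
Since $|\omega_xy|\le16^M$, we have $|z_i|\le2$ and $|t_i|\le1/100$. Define
$$k(t,t')=\frac{(1-t)(1-t')}{1-tt'},\qquad \psi_i=\sum_{x=0}^Mk(t_i,t_x^*)-\tfrac12k(t_i,t_i)=O(M),$$
$$\Psi(S)=\sum_{i\in S}\psi_i-\sum_{\{i,j\}\subseteq S}k(t_i,t_j).$$
Sums over $\{i,j\}$ run over unordered pairs of distinct elements.

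**Lemma 2.** *There is a rational $\Delta=2^{-O(M)}\le1$ with the following property. If the formula is satisfiable, there is a certificate $S^\circ$ such that $\Psi(S)\le\Psi(S^\circ)-\Delta$ for every set $S$ of candidates that is not a certificate.*

*Proof.* Put $\mu_j=\sum_{i\in S}t_i^j-\sum_x(t_x^*)^j$. The identity $k(t,t')=\sum_{j\ge0}(t^j-t^{j+1})(t'^j-t'^{j+1})$ gives
$$\mathcal E(S):=\sum_{j\ge0}(\mu_j-\mu_{j+1})^2=\sum_{x,x'}k(t_x^*,t_{x'}^*)-2\Psi(S).$$
It suffices to prove a gap for $\mathcal E$. Let $D=M-3m+1$. The constants in $e^{O(M)}$ below do not depend on $h$.

*The satisfying set.* Let $S^\circ$ come from Lemma 1(a). Then $\mu_0=0$, and for $j\ge1$ Taylor's theorem gives
$$\Big|h^{-j}\mu_j-\eta j\sum_x\omega_xf(x)(x/M)^{j-1}\Big|\le j^22^j\eta^2e^{O(M)}.$$
The weights $\omega_x$ annihilate polynomials of degree less than $M$. So the sum over $x$ vanishes for $j\le D+m$, and it is at most $e^{O(M)}$ in absolute value for all $j$. Using $\eta\le h^{D+m}$,
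$$\sqrt{\mathcal E(S^\circ)}\le2\sum_j|\mu_j|\le e^{O(M)}\eta h^{D+m}.\tag{2}$$

Now let $S$ be a set that is not a certificate. There are three cases.

*Case 1: $|S|\ne M+1$.* Here $|\mu_0|\ge1$, while $|\mu_M|\le(M+1)(8^M+2)100^{-M}\le1/2$. Cauchy–Schwarz gives $\sqrt{M\mathcal E(S)}\ge1/2$.

In the other two cases $\mu_0=0$, so $|\mu_j|\le\sqrt{j\mathcal E(S)}$. For a polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients, and let $\nu(Q)=\sum_{i\in S}Q(z_i)-\sum_xQ(x/M)$. If $Q$ has degree $r\le M$, then
$$|\nu(Q)|\le\|Q\|\,h^{-r}\sqrt{M\mathcal E(S)}.\tag{3}$$
Also $|Q'|,|Q''|\le r^22^r\|Q\|$ on $[-2,2]$.

*Case 2: $|S|=M+1$, and $S$ has no candidate at some $x$.* Take $Q(z)=\prod_{x'\ne x}(Mz-x')/(x-x')$, for which $\|Q\|\le(4e)^M$. Then $|\nu(Q)+1|\le\eta e^{O(M)}\le1/2$ for small $h$. By (3), $\sqrt{\mathcal E(S)}\ge e^{-O(M)}\eta$.

*Case 3: $S=\{(x,y_x):0\le x\le M\}$.* Since $S$ is not a certificate, some finite difference of order $3m$ of $(y_x)$ is a nonzero integer. Let $\mathcal I$ be the $3m+1$ consecutive points it involves. Put
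$$P(z)=\frac{(3m)!}{M!}\prod_{x\notin\mathcal I}(Mz-x),\qquad Q(z)=\int_0^zP.$$
Then $\deg Q=D$ and $\|Q\|\le(2e)^M$.

We have $\omega_x=(-1)^MM!/\prod_{x'\ne x}(x-x')$. Hence $\sum_x\omega_xy_xP(x/M)$ equals that finite difference, up to sign. Taylor's theorem gives $|\nu(Q)|\ge\eta-\eta^2e^{O(M)}\ge\eta/2$ for small $h$. By (3), $\sqrt{\mathcal E(S)}\ge e^{-O(M)}\eta h^D$.

So there is an absolute integer $C_0$ such that $\sqrt{\mathcal E(S)}\ge\lambda:=C_0^{-M}\eta h^D$ in all three cases, while (2) is at most $C_0^M\eta h^{D+m}$. Fix $h\le C_0^{-2J}/2$ small enough for the estimates above. Then $\sqrt{\mathcal E(S^\circ)}\le\lambda/2$, and $\Delta=\lambda^2/4$ works. ∎

#### Step 3: From moments to offers

We first define the noise. Let $F(u)=0$ for $u\le0$, and let
$$F(u)=\min_{\ell\in\mathbb Z_{\ge0}}\exp(8^\ell u-\ell-2)\qquad(0<u<1).$$
The function $F$ is continuous and nondecreasing, with $F(1-)=1/e$. For $\ell\ge1$, the minimum is attained at $\ell$ whenever $8^\ell u\in[1/7,8/7]$.

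Define $\xi$ by $\mathbb P(\xi\ge1-u)=F(u)$ for $u<1$, by $\mathbb P(\xi=-1)=\int_0^1F$, and by placing the remaining mass at $0$. Then $\xi\in[-1,1]$ and $\mathbb E\xi=0$. Moreover,
$$\mathbb P(\xi=-1)\ge\int_{1/7}^1e^{u-2}\,du>1/5.$$

**Lemma 3.** *From the candidates one can efficiently construct an instance with $d=1$, $\theta_v=\theta_\alpha=1$, $K=M+2$ and noise $c\xi/100$. Its arms are the candidates and one further arm, and its features have $O(M+\log(1/c))$ bits. There is $\epsilon_0=c\,2^{-O(M)}$ such that, if the formula is satisfiable, the candidates in every $\epsilon_0$-optimal offer form a certificate.*

*Proof.* With these parameters, the features are just $v_i,\alpha_i\in[0,1]$. Put
$$\sigma=c/100,\qquad A=1+e,\qquad\gamma=A/(A+3)>1/2.$$
The further arm, called the *anchor*, has $v_0=1$ and $\alpha_0=0$. At price $1-\sigma$ it is always active, and alone it earns $R_0=e(1-\sigma)/A\in[0.72,0.74]$.

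Let $\rho=8^{-\ell}$ and $q=e^{-\ell-2}/2$, so $\rho=O(q^2)$. Choose $\ell=O(M)$ so that $M^3\sqrt q/\Delta$ is below a sufficiently small absolute constant.

Define $\bar a_i\in[1.4,1.6]$ by $\bar a_i+\frac A2=\frac{A+3}{2}\cdot\frac{1+t_i}{1-t_i}$. Direct calculation gives
$$\frac{A}{A+\bar a_i+\bar a_j}=\gamma\,k(t_i,t_j).\tag{4}$$
Write $v_i+\sigma=R_0+\sigma\rho(1+g_i)$. Choose rationals $v_i,\alpha_i$ such that
$$\frac{2e^{g_i}\bar a_i}{A+\bar a_i}=1+\gamma q\psi_i+O(q^2),\qquad e^{v_i-\alpha_iR_0}=\bar a_i+O(q^2).\tag{5}$$
The stated number of bits suffices. We have $g_i\in[1/4,1]$ and $v_i,\alpha_i\in(0,1)$.

Write the price of candidate $i$ as $p_i=R_0+\sigma\rho s_i$. For $s_i>0$, its activation probability is
$$q_i=F\big(\rho(1+g_i-s_i)\big)\le2q\,e^{1+g_i-s_i}.\tag{6}$$
Equality holds when $|s_i-1|\le1/10$, and $q_i=0$ when $s_i\ge2$.

*The anchor is needed.* Suppose an offer omits the anchor or prices it above $1-\sigma$. Then $\mathbb P(X_0=0)\ge1/5$, where $X_0=0$ if the anchor is omitted. The variable $W=\sum_{i\ne0}X_ia_i\le eK$ is independent of $X_0$, and
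$$R-R_0=\mathbb E\,\frac{eX_0(p_0-R_0)-R_0+\sum_{i\ne0}X_ia_i(p_i-R_0)}{1+eX_0+W}.$$
When $X_0=1$ we have $p_0\le1+\sigma$, so $e(p_0-R_0)-R_0\le2e\sigma$. Therefore
$$R-R_0\le\Big(2e\sigma-\frac{R_0}5\Big)\mathbb E\frac1{1+W}+2\sigma\rho\le-\frac{0.08}{1+eK}+2\sigma\rho<0.$$

*Reduced offers.* In any other offer, raise the anchor's price to $1-\sigma$. Then
$$\Gamma:=\frac{R-R_0}{\sigma\rho}=\mathbb E\,\frac{\sum_{i\ne0}X_ia_is_i}{A+\sum_{i\ne0}X_ia_i}.$$
Next drop all candidates with $s_i\notin(0,2)$. Neither operation lowers revenue. Let $S$ be the remaining candidates, so $|S|\le M+1$ and $a_i=\bar a_i+O(q^2)$ on $S$. Lemma 6 gives
$$\Gamma=\sum_{i\in S}r_i-\sum_{\{i,j\}\subseteq S}\frac{r_iq_ja_j+r_jq_ia_i}{A+a_i+a_j}+O(M^3q^3),\qquad r_i=\frac{q_is_ia_i}{A+a_i}.\tag{7}$$
By (5) and (6),
$$r_i\le q\big(1+\gamma q\psi_i+O(q^2)\big)\,s_ie^{1-s_i},\tag{8}$$
with equality when $|s_i-1|\le1/10$.

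Suppose $|S|=M+1$ and all $s_i=1$. Then $q_ia_i=r_i(A+a_i)$. By (4), each pair term in (7) equals $q^2(1+\gamma k(t_i,t_j))+O(Mq^3)$. Hence $\Gamma=\Phi(S)+O(M^3q^3)$, where
$$\Phi(S)=q(M+1)-q^2\binom{M+1}2+\gamma q^2\Psi(S).$$

*Decoding.* Put $\epsilon_0=\sigma\rho q^2\Delta/4$, and compare an $\epsilon_0$-optimal offer with $S^\circ$ at $s_i=1$. The offer earns more than $R_0$, so it contains the anchor at a price of at most $1-\sigma$. Its reduction satisfies
$$\Gamma\ge\Phi(S^\circ)-q^2\Delta/4-O(M^3q^3)\ge q(M+1)-O(M^2q^2).\tag{9}$$

The pair terms subtracted in (7) are nonnegative. So (8) and (9) give $\sum_{i\in S}s_ie^{1-s_i}\ge M+1-O(M^2q)$. On $[0,2]$ we have $1-se^{1-s}=\Omega((s-1)^2)$. It follows that $|S|=M+1$, so no candidate was dropped, and that $|s_i-1|=O(M\sqrt q)$ for all $i\in S$.

Each pair term is now $q^2(1+\gamma k(t_i,t_j))+O(Mq^{5/2})$. With (8) and $se^{1-s}\le1$, this gives $\Gamma\le\Phi(S)+O(M^3q^{5/2})$. Comparing with (9),
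$$\gamma\big(\Psi(S^\circ)-\Psi(S)\big)\le\Delta/4+O(M^3\sqrt q)<\Delta/2.$$
Since $\gamma>1/2$, Lemma 2 shows that $S$ is a certificate. ∎

#### Completing the proof

Given $\pi$ and a sparse formula of size $n$, set $T=2^{\lceil\beta_0n\rceil}$ for a small rational $\beta_0>0$. Build the instance of Lemma 3 with $c=c(T)$, and simulate $\pi$ on it for $T$ rounds. Accept if the candidates in some offer form a certificate.

Feedback can be sampled efficiently to total variation error $1/(100T)$ per round. Indeed, comparisons with the atoms of the noise are rational, and $O(\log T)$ terms of the minimum determine $F$ to the required accuracy. The total time is $\mathrm{poly}(T)2^{O(\sqrt n)}$, which is $O(2^{\delta_0n})$ for small $\beta_0$. An unsatisfiable formula is never accepted.

Choose $C_\pi$ so that $K,\log N\le C_\pi\sqrt{\log T}$ and $c\exp(-C_\pi\sqrt{\log T})\le\epsilon_0/10$. Suppose the conclusion of the theorem fails. Then $R^\pi(T)\le\epsilon_0T/10$ on these instances for all large $n$. By Markov's inequality, some offer is $\epsilon_0$-optimal with probability at least $0.9$.

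A satisfiable formula is therefore accepted with probability at least $1-0.1-0.1-0.01>2/3$. This contradicts Assumption 1. ∎

### A.2 Proof of Theorem 2

A *plan* is a list of triples $(q_i,a_i,p_i)$ with $p_i\in[0,2]$. For independent $X_i\sim\mathrm{Bernoulli}(q_i)$, put $W=\sum X_ia_i$ and $Y=\sum X_ia_ip_i$. The plan's *value* is $\mathbb E[Y/(1+W)]$. We use three stability facts.

- (S1) Changing all prices and log-weights by $O(\epsilon)$ changes the value by $O(\epsilon)$. Indeed, each conditional choice probability changes by a factor $e^{O(\epsilon)}$.
- (S2) Replacing each $q_i$ by $q_i'$ changes the value by at most $2\sum|q_i-q_i'|$, by coupling.
- (S3) Deleting all arms priced below $u$ costs at most $u$, since the other choice probabilities only increase.

**Lemma 4.** *For every $U$, there is an $O(\epsilon)$-optimal offer whose prices have the form $v_i+\delta_i\ge3\epsilon$, with $\delta_i\in(U+\epsilon\mathbb Z)\cap[-1,1]$ and $G(\delta_i)\ge2\epsilon/K$.*

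*Proof.* Start with an $\epsilon$-optimal offer. Delete arms that are never active and, by (S3), arms priced below $4\epsilon$. Round each offset $p_i-v_i$ down to a grid point $\delta_i$.

Retain arm $i$ independently with probability $G(p_i-v_i)/G(\delta_i)$. This preserves the law of the active set, so by (S1) the expected loss is $O(\epsilon)$. Fix the best outcome of this random deletion. Finally, by (S2), delete the arms with $G(\delta_i)<2\epsilon/K$. ∎

**Lemma 5 (Planner).** *Suppose the arms fall into $O(\epsilon^{-2})$ types. Each type has $O(1/\epsilon)$ rational options $(q,a,p)$, with $a\in[1/8,3]\cap\epsilon\mathbb Z$ and $p\in[0,2]$. Among plans using at most $K$ arms, with one option per arm, a plan within $O(\epsilon)$ of the best can be found in time*
$$\mathrm{poly}(\text{input length})\cdot\exp\big(O(\log^2(1/\epsilon)\log\log(1/\epsilon))\big).$$

*Proof.* Let $L=\lceil5\log_2(1/\epsilon)\rceil$. For a partial plan put $\mu=\sum q_i$. By Chernoff bounds, outside an event of probability at most $2e^{-L}$,
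$$1+W\in\begin{cases}[1+\mu/16,\ 1+6\mu]&\text{if }\mu\ge8L,\\ [1,\ 1+48L]&\text{otherwise.}\end{cases}$$
Let $\mathcal J$ index the dyadic intervals $[2^j,2^{j+1})$ that meet this range. It consists of $O(\log L)$ consecutive integers.

Put $b_j=3\cdot2^{j-1}$, $Z_j=1-(1+W)/b_j$ and $B_j=\{2^j\le1+W<2^{j+1}\}$. On $B_j$ we have $|Z_j|\le1/3$ and $Y/b_j\le3$. The *signature* of the partial plan consists of $\mathcal J$ and the numbers
$$\mathbb E[\mathbb 1_{B_j}Z_j^r],\qquad\mathbb E[\mathbb 1_{B_j}Z_j^r\,Y/b_j]\qquad(j\in\mathcal J,\ 0\le r\le L),$$
rounded to multiples of $2^{-L}$. There are $\mathrm{poly}(K)\,2^{O(L^2\log L)}$ signatures. Each is computable in polynomial time by convolution, because $W\in\epsilon\mathbb Z\cap[0,3K]$.

Let $(W',Y')$ come from an independent completion of the plan, so $0\le Y'\le2W'$. On $B_j$,
$$\frac{Y+Y'}{1+W+W'}=\frac{Y+Y'}{b_j+W'}\sum_{r\ge0}\Big(\frac{b_jZ_j}{b_j+W'}\Big)^r.$$
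Given $(W',Y')$, the coefficients of $Z_j^r$ and $Z_j^rY/b_j$ are at most $2$. The terms with $r>L$ total $O(3^{-L})$. Hence two partial plans with the same signature have values within $O(2^{-L}L\log L)$ under every common completion.

Process the $O(\epsilon^{-3})$ type–option pairs, type by type. At each stage, extend every stored partial plan by every feasible number of copies of the option. Keep one plan for each combination of signature, total count, and count within the current type.

By induction, some stored plan has the same counts as the optimal plan's prefix and loses only $O(2^{-L}L\log L)$ per stage when completed by the optimal plan's remainder. The total loss is $O(\epsilon^{-3}2^{-L}L\log L)=O(\epsilon)$. ∎

We now analyze Algorithm 1. The good events below hold together with probability $1-O(\epsilon)$.

*Valuations.* At price zero, a lone arm sells with probability $\phi(v_i)$. Lemma 7 shows that $|\hat v_i-v_{i,t}|\le\tau$ for all arms whenever Step 1 does not apply. Step 1 is executed $O(\Lambda^2/\tau^2)$ times.

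*The grid.* Consider the probability that $\zeta$ lies within $\tau$ of $U+\epsilon\mathbb Z$. Its mean over $U$ is at most $3\tau/\epsilon$. With probability at least $1-3\epsilon$ over $U$, it is thus at most $\tau/\epsilon^2\le\epsilon/K$. In Steps 2–4, every available pair $(i,\delta)$ then has activation probability within $\epsilon/K$ of $G(\delta)$.

*Sensitivities.* In each coin experiment, reveal first whether $i$ was purchased and then the coin. In this filtration, a recorded coin has conditional mean (1). The derivative of the link is $aa'p_i/(2+2a+a')^2=\Omega(\epsilon)$ on $[-1,1]$. Using estimated valuations causes bias $O(\tau)$.

There are $O(\Lambda/\tau^2)$ records, so Lemma 7 gives $\|\hat\theta_\alpha-\theta_\alpha\|_{V_\alpha}=O(\sqrt\Lambda/\epsilon)$. In Steps 3 and 4, every arm with an available pair therefore has $|\hat\alpha_i-\alpha_{i,t}|=O(\epsilon/K)$. Step 2 is executed $O(n_1(\Lambda/\tau^2+1/\epsilon))$ times.

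If $G(\delta)\ge2\epsilon/K$, each experiment at $\delta$ sells the probed arm with probability $\Omega(\epsilon/K)$. A union bound over starting rounds shows that no such offset is deleted, except with probability $O(1/T)$.

*The noise law.* The samples of Step 3 are bounded by $1+e^2$ and have conditional mean $G(\delta)+O(\epsilon/K)$. Azuma's inequality and a union bound give $|\hat G(\delta)-G(\delta)|=O(\epsilon/K)$ for every offset with $n_2$ samples. Step 3 is executed $O(n_2/\epsilon)$ times.

*Planning rounds.* In Step 4, all pairs of the offer in Lemma 4 are available, because $\tilde v_i\ge v_{i,t}-2\epsilon$. By (S1) and (S2), the planner's value for these pairs is within $O(\epsilon)$ of that offer's revenue. Likewise, the planner's value for its own output is within $O(\epsilon)$ of the revenue actually earned. By Lemma 5, the round has regret $O(\epsilon)$.

Steps 1–3 take $O(\Lambda^3K^3\epsilon^{-7})$ rounds in total, each with regret at most $2$. The failure events contribute $O(\epsilon T)$. This proves the regret bound. Everything outside the planner is polynomial-time convex optimization or arithmetic to polynomial precision. The last claim follows by taking $1/\epsilon=\lceil\exp\sqrt{\log T/\log\log T}\,\rceil$ for large $T$. ∎

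### A.3 Proof of Theorem 3

(a) For the upper bound, apply Lemmas 4 and 5 with $U=0$, as in Step 4. Use the true valuations and sensitivities, and evaluate $G$ to accuracy $\epsilon/K$. For the lower bound, Lemma 3 with $c=1$ has $I=2^{O(\sqrt n)}$ and $\log(1/\epsilon_0)=O(\sqrt n)$. The excluded running time would decide sparse formulas in time $2^{o(n)}$.

(b) Let $N$ be the number of candidates. Put $q=\Delta/(C_1N^3)$ for a large integer $C_1$, and $H=q^{-3}$. Give candidate $i$ the weight, activation probability and price
$$a_i=\frac32\cdot\frac{1+t_i}{1-t_i}-\frac12,\qquad q_i=\frac q{a_i},\qquad p_i=(1+a_i)\Big(1+\frac23q\psi_i\Big)\in(0,3).$$
Then $1/(1+a_i+a_j)=k(t_i,t_j)/3$. For any set $S$ of candidates, Lemma 6 gives
$$\mathbb E\frac{Y}{1+W}=q|S|+\frac23q^2\Psi(S)+O(N^3q^3),\qquad\mathbb EW=q|S|.$$

Add one arm with activation probability $1/2$, weight $H-1$ and price $H^2/(H-1)$. When it is active, the conditional revenue is $(H^2+Y)/(H+W)=H-W+O(N^2/H)$. So $S$ together with this arm earns
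$$H/2+q^2\Psi(S)/3+O(N^3q^3).$$
An assortment without this arm earns at most $3$, and the optimum is at most $H$.

Take $\epsilon=q^5\Delta/6=2^{-O(\sqrt n)}$. A $(1-\epsilon)$-approximate assortment loses at most $q^2\Delta/6$. If the formula is satisfiable, Lemma 2 shows that its candidates form a certificate. The conclusion follows as in (a). ∎

### A.4 Necessary Lemmas

**Lemma 6.** *Let $X_i\sim\mathrm{Bernoulli}(q_i)$ be independent, with $\bar q=\sum q_i\le1$. Let $A,a_i>0$, $s_i\in[0,3]$ and $r_i=q_is_ia_i/(A+a_i)$. Then*
$$\mathbb E\frac{\sum X_ia_is_i}{A+\sum X_ia_i}=\sum_ir_i-\sum_{\{i,j\}}\frac{r_iq_ja_j+r_jq_ia_i}{A+a_i+a_j}+O(\bar q^3).$$

*Proof.* The left side is multilinear in $(q_i)$. By inclusion–exclusion, its terms of degree one and two are those displayed. A coefficient of degree $j$ is a signed sum of $2^j$ numbers in $[0,3]$. The remaining terms therefore total at most $3\sum_{j\ge3}(2\bar q)^j/j!$ in absolute value. ∎

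The next lemma is the usual generalized linear argument (Filippi et al., 2010), with a bias term.

**Lemma 7.** *Let $y_s\in\{0,1\}$ be adapted, and let $z_s\in\mathbb R^d$ and links $g_s$ be predictable. Assume $\|z_s\|\le1$, $\|\theta\|\le1$, and $g_s'\ge\gamma$ on $[-1,1]$ for some $\gamma\in(0,1]$. Put $V_n=I_d+\sum_{s\le n}z_sz_s^\top$. Let $\hat\theta_n$ minimize*
$$\vartheta\mapsto\sum_{s\le n}\Big(\int_0^{z_s^\top\vartheta}g_s-y_sz_s^\top\vartheta\Big)$$
*over the unit ball, to additive accuracy $\gamma$. With probability at least $1-1/T$, the following holds for all $n\le T$. If $|\mathbb E[y_s\mid\mathcal F_{s-1}]-g_s(z_s^\top\theta)|\le b$ for all $s\le n$, then*
$$\|\hat\theta_n-\theta\|_{V_n}=O\big((\sqrt{d\log T}+b\sqrt n)/\gamma\big).$$
*Moreover, if $\|z_s\|_{V_{s-1}^{-1}}>u$ for all $s\le n\le T$, then $n=O(u^{-2}d\log T)$.*

*Proof.* Let $\varepsilon_s=y_s-\mathbb E[y_s\mid\mathcal F_{s-1}]$. Theorem 1 of Abbasi-Yadkori et al. (2011) gives $\|\sum_{s\le n}\varepsilon_sz_s\|_{V_n^{-1}}=O(\sqrt{d\log T})$ for all $n\le T$, with probability at least $1-1/T$. Put $e_n=\hat\theta_n-\theta$. Comparing the loss at $\hat\theta_n$ and at $\theta$ gives
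$$\frac\gamma2\big(\|e_n\|_{V_n}^2-4\big)\le\gamma+\sum_{s\le n}\big(y_s-g_s(z_s^\top\theta)\big)z_s^\top e_n\le\gamma+\big(O(\sqrt{d\log T})+b\sqrt n\big)\|e_n\|_{V_n}.$$
Solving this quadratic inequality proves the first claim. The second follows from $(1+u^2)^n\le\det V_n\le(1+T)^d$. ∎

**Lemma 8 (Classical estimates for primes).**

*(i) All but $o(M)$ even integers in $[M/2,M]$ have at least $M/(4\log^2M)$ ordered representations as a sum of two primes.*

*(ii) An interval of length $y\ge2$ contains $O(y/\log y)$ primes.*

*(iii) $\prod_{p\le M}p\le4^M$.*

Part (i) follows from the theorem of Chudakov, van der Corput and Estermann (Vaughan, 1997, Theorem 3.7), which gives
$$\sum_{g\le M}\Big(\sum_{p+p'=g}\log p\log p'-g\,\mathfrak S(g)\Big)^2=O(M^3/\log M).$$
Here the singular series satisfies $\mathfrak S(g)\ge1$ for even $g$. Part (ii) is the Brun–Titchmarsh inequality (Montgomery and Vaughan, 1973). Part (iii) is Erdős's form of Chebyshev's bound.
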